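# A STRICT DIMENSION HIERARCHY FOR A VISCOSITY ALGORITHM WITH THREE NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem, Ansari and Yao proposed a viscosity algorithm for finitely many nonexpansive mappings whose relaxation parameters may approach 0 and 1. We show that, if these parameters may also oscillate, the convergence of the algorithm distinguishes every finite dimension from the next. For each $d\ge1$ we construct asymptotically periodic parameters for three mappings with which the algorithm solves every problem on a closed convex subset $C$ of a Hilbert space if and only if $\dim C<d$. We also construct nonperiodic parameters with which it does so if and only if $C$ is boundedly compact. For parameters that approach a $p$-periodic pattern regularly, and at least as fast as the step sizes vanish, the first dimension of failure, if any, is at most $3p+1$. It can equal $p$, and it is at most 2 for two mappings. An example shows that the original convergence theorem is false as stated.

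**Key Words and Phrases:** Hierarchical fixed point problem, nonexpansive mapping, relaxation parameter, critical dimension, counterexample.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 47J26.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T_1,\dots,T_N:C\to C$ be nonexpansive mappings whose common fixed point set $\Omega=\bigcap_iF(T_i)$ is nonempty, and let $f:C\to C$ be a contraction with coefficient $\tau$. We consider the hierarchical fixed point problem of finding $z\in\Omega$ with

$$\langle z-f(z),x-z\rangle\ge0,\quad\forall x\in\Omega. \tag{1.1}$$

It has a unique solution, characterized by $z=P_\Omega f(z)$, where $P_\Omega$ is the metric projection. Many methods for (1.1) combine Halpern's iteration [10] with the products

$$S_\delta=U_N\cdots U_1,\qquad U_i=(1-\delta^i)I+\delta^iT_i,\qquad\delta=(\delta^1,\dots,\delta^N)\in[0,1]^N. \tag{1.2}$$

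Bauschke [2] applied the mappings cyclically and without relaxation, assuming that their cyclic products have fixed point set $\Omega$. Buong and Duong [5] avoided that assumption by keeping the $\delta^i$ in a compact subinterval of $(0,1)$; see also [14, 15].

Cegielski and Zalas [6] allowed mappings to be skipped for a bounded number of steps. More recently, Barros et al. [1] obtained rates under a uniform decrease inequality and an error bound, and sharp conditions comparing vanishing parameters with the step sizes were given for another viscosity scheme in [16]. The parameter conditions in these works do not involve the dimension.

Bnouhachem, Ansari and Yao [3] introduced the two-step method recalled below as Algorithm 3.1. They required only that the sequences $\delta_n^i\in(0,1)$ have bounded variation, so these may tend to 0 or 1. Their experiments use

$$\alpha_n=\frac1{2(n+1)},\qquad\beta_n=\frac14 \tag{1.3}$$

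and $\delta_n^i=(n+i)/(n+i+1)$. Their convergence theorem fails on the real line for these very parameters (Example 4.1). It is natural to ask which parameters near the boundary do work, especially if periodic patterns like those of [2] are admitted. One might expect a condition that is sufficient in every Hilbert space and whose necessity follows from examples on the line or in the plane.

In this paper we show that no such condition exists, even for three mappings. Keep (1.3), let $N=3$, and choose each $\delta_n^i$ among

$$\frac1{n+i+1},\qquad\frac12,\qquad\frac{n+i}{n+i+1}. \tag{1.4}$$

- For each $d\ge1$, there is a choice of period $2d+1$ with which the algorithm solves every problem on $C$ if and only if $\dim C<d$ (Theorem 3.2).
- There is a nonperiodic choice with which it solves every problem on $C$ if and only if $C$ is boundedly compact (Theorem 3.3).

In both cases each mapping has weight at least $1/2$ in one of any three consecutive steps. Theorem 3.4 shows that the first construction uses the fewest possible mappings for $d\ge3$, and that its period has the least possible order, however many mappings are allowed.

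The examples of Genel and Lindenstrauss [8] and Hundal [11] separate finite from infinite dimension for iterations without an anchor, but their iterates still converge weakly to a fixed point. Ours have a weak cluster point outside $\Omega$. We know of no earlier parameter sequences for a method of this kind that separate each Euclidean space from the next.

## 2. Preliminaries

We write $\dim C$ for the dimension of the affine hull of $C$, and $|\delta|=\sum_i|\delta^i|$. The set $C$ is *boundedly compact* if its closed bounded subsets are compact. A *family* always means nonexpansive mappings $T_1,\dots,T_N:C\to C$ with $\Omega\ne\emptyset$. A *problem on $C$* consists of a family, a contraction $f:C\to C$ and a starting point $x_0\in C$.

The mapping $S_\delta$ is nonexpansive and fixes every $w\in\Omega$. Changing one factor at a time gives

$$\|S_\delta x-S_{\delta'}x\|\le2|\delta-\delta'|\,\|x-w\|. \tag{2.1}$$

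**Definition 2.1.** We write $x\xrightarrow{\delta}y$ if there is a chain $x=v_0,v_1,\dots,v_N=y$ in $C$ such that

$$v_i=T_iv_{i-1}\ \text{ whenever }\delta^i>0,\qquad v_i=v_{i-1}\ \text{ whenever }\delta^i<1.$$

This implies $S_\delta x=y$. An entry 0 skips $T_i$, an entry 1 applies it, and an entry in $(0,1)$ requires it to fix the current point. If at most one entry of $\delta$ equals 1, then a closed chain is constant, so

$$y\xrightarrow{\delta}y\iff T_iy=y\text{ for all }i\text{ with }\delta^i>0. \tag{2.2}$$

**Definition 2.2.** A *schedule* is a sequence $\Delta=\{\Delta_n\}_{n\ge0}$ in $[0,1]^N$, whose terms are called *rows*.

(a) An *orbit* is a sequence $\{c_n\}$ with $c_n\xrightarrow{\Delta_n}c_{n+1}\xrightarrow{\Delta_n}c_{n+1}$ for all $n$.

(b) If $\Delta$ is $p$-periodic, a *cycle* is a $p$-periodic orbit. A cycle is *bad* if its barycenter $\frac1p\sum_{n<p}c_n$ is not in $\Omega$.

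(c) A periodic schedule *fails in $H$* if some family on a closed convex subset of $H$ has a bad cycle. The least $d$ for which it fails in $\mathbb R^d$, if there is one, is its *critical dimension*.

We use translations and dilations freely. If $K\subset C$ is closed and convex and $T:K\to K$ is nonexpansive, then $TP_K$ is a nonexpansive extension to $C$ with the same fixed points. So it suffices to construct examples on a subset of $C$.

The first two lemmas are known, and the other three are elementary.

**Lemma 2.1.** [9] *If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

**Lemma 2.2.** [13] *Let $\xi_n\ge0$ satisfy $\xi_{n+1}\le(1-\upsilon_n)\xi_n+\upsilon_n\sigma_n+\varepsilon_n$, where $\upsilon_n\in[0,1]$, $\sum\upsilon_n=\infty$, $\limsup\sigma_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $\xi_n\to0$.*

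**Lemma 2.3.** *If $a_1,\dots,a_d$ have equal norms and all their mutual distances equal $\rho>0$, then they are linearly independent or their sum is zero.*

*Proof.* Their Gram matrix is $\frac{\rho^2}2I$ plus a constant matrix. Every vector in its kernel is therefore a multiple of $(1,\dots,1)$. □

For a finite or countable set $Q$, let

$$\Sigma(Q)=\Big\{x\in\ell^2(Q):x_q\ge0,\ \sum_qx_q\le1\Big\}.$$

This is the closed convex hull of $0$ and the unit vectors $e_q$.

**Lemma 2.4.** *For $\varphi:Q\to Q$, put $(\hat\varphi x)_q=\sup\{x_r:\varphi(r)=q\}$, with $\sup\emptyset=0$. Then $\hat\varphi$ is a nonexpansive self-mapping of $\Sigma(Q)$. Its values vanish outside $\varphi(Q)$, and $\hat\varphi(te_q)=te_{\varphi(q)}$ for $0\le t\le1$.*

*Proof.* Sum over $q$ the inequalities $(\hat\varphi x)_q\le\sum_{\varphi(r)=q}x_r$ and $|(\hat\varphi x)_q-(\hat\varphi y)_q|^2\le\sum_{\varphi(r)=q}|x_r-y_r|^2$. The remaining assertions are immediate. □

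**Lemma 2.5.** *If $C$ is not boundedly compact, then it contains a translated and dilated isometric copy of $\Sigma(\mathbb N)$.*

*Proof.* After a translation and a dilation, $C$ contains $0$ and a sequence $v_n\rightharpoonup0$ with $\|v_n\|\ge1$. The projections of this sequence onto any finite-dimensional subspace tend to zero. Passing inductively to a subsequence, we may thus assume that

$$v_n=g_n+\sum_{1\le k<n}\lambda_{nk}v_k,\qquad g_n\perp v_1,\dots,v_{n-1},\qquad\|g_n\|\ge\tfrac12,\qquad|\lambda_{nk}|\le2^{-k}.$$

Put $o=\frac14\sum_{k\ge1}2^{-k}v_k$. For $0\le t\le\frac14$, the point $o+tg_n$ is a combination of the $v_k$ with nonnegative coefficients of sum at most $\frac34$. Hence $C$ contains $o$ and all the points $o+\frac18g_n/\|g_n\|$. The $g_n$ are mutually orthogonal, which proves the lemma. □

## 3. Main Results

We first reduce convergence under a periodic schedule to a question about cycles. We then give the two constructions and bound the critical dimension from above.

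**Algorithm 3.1.** [3] Starting from $x_0\in C$, compute

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)S_{\delta_n}x_n,\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\gamma_nS_{\delta_n}y_n,\end{cases} \tag{3.1}$$

where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum 1 and $\delta_n\in[0,1]^N$. We always assume:

(a) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

(b) $\beta_n\to\beta\in(0,1)$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

Given a schedule $\Delta$, we also use the following conditions, the second when $\Delta$ has period $p$:

(c) $|\delta_n-\Delta_n|=O(\alpha_n)$;

(d) $\sum|\delta_{n+p}-\delta_n|<\infty$.

The hypotheses of [3] are (a), (b) and (d) with $p=1$, for $\delta_n\in(0,1)^N$. Suppose that (1.3) holds and that $\Delta$ has entries $0,\frac12,1$. Replacing these by the respective numbers in (1.4) gives parameters in $(0,1)$ that satisfy (c), and also (d) if $\Delta$ is periodic.

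We call the parameters *valid on $C$* if $x_n\to z$ in norm for every problem on $C$. The limiting form of one step is the nonexpansive mapping

$$R_\delta=(\beta I+(1-\beta)S_\delta)S_\delta.$$

The next lemma uses the standard equality case for averaged mappings; compare [4].

**Lemma 3.1.** *Let $w\in\Omega$. If $y=R_\delta x$ and $\|y-w\|=\|x-w\|$, then $x\xrightarrow{\delta}y\xrightarrow{\delta}y$. The cycles of a $p$-periodic schedule correspond exactly to the fixed points of the nonexpansive mapping*

$$\mathbf R(c_0,\dots,c_{p-1})=(R_{\Delta_{p-1}}c_{p-1},R_{\Delta_0}c_0,\dots,R_{\Delta_{p-2}}c_{p-2})$$

*on $C^p\subset H^p$. All points of a cycle have the same distance from $w$. In particular, a cycle that meets $\Omega$ is constant and is not bad.*

*Proof.* For a nonexpansive $T$ fixing $w$ and $t\in[0,1]$,

$$\|(1-t)v+tTv-w\|^2\le\|v-w\|^2-t(1-t)\|v-Tv\|^2.$$

Under the hypothesis, $S_\delta x$ has the same distance from $w$ as $x$ and $y$. Taking $T=S_\delta$, $v=S_\delta x$ and $t=1-\beta$ gives $y=S_\delta x=S_\delta y$. Both evaluations of $S_\delta$ preserve the distance from $w$. The inequality then shows that, in each of them, every factor with $0<\delta^i<1$ fixes its argument. This is the first assertion.

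Conversely, $x\xrightarrow{\delta}y\xrightarrow{\delta}y$ implies $y=R_\delta x$. Along a periodic sequence with $c_{n+1}=R_{\Delta_n}c_n$, the distance from $w$ is nonincreasing and hence constant. The other assertions follow. □

**Lemma 3.2.** *Suppose that $|\delta_n-\Delta_n|\to0$. Put $h_n=\operatorname{dist}(x_n,\Omega)$ and $\xi_n=\|x_n-z\|^2$.*

(i) *The sequence $\{x_n\}$ is bounded, $x_{n+1}-R_{\Delta_n}x_n\to0$, and $h_{n+1}\le h_n+O(\alpha_n)$.*

(ii) *We have*

$$\xi_{n+1}\le(1-(1-\tau)\alpha_n)\xi_n+2\alpha_n\langle f(z)-z,x_{n+1}-z\rangle. \tag{3.2}$$

*If all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $x_n\to z$.*

(iii) *If* (d) *holds, then $x_{n+p}-x_n\to0$.*

*Proof.* Write (3.1) as $x_{n+1}=G_nx_n$. The mapping $G_n$ has Lipschitz constant $1-(1-\tau)\alpha_n$, and

$$x_{n+1}-z=(G_nx_n-G_nz)+\alpha_n(f(z)-z).$$

By induction, $\|x_n-z\|\le\max\{\|x_0-z\|,\|f(z)-z\|/(1-\tau)\}$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives (3.2). The rest of (ii) follows from (1.1) and Lemma 2.2.

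With $w=P_\Omega x_n$, we have $h_{n+1}\le\|x_{n+1}-w\|\le h_n+\alpha_n\|f(y_n)-w\|$. By (2.1), $G_nx$ is a Lipschitz function of $(\alpha_n,\beta_n,\delta_n)$, uniformly for $x$ in a bounded set. Its value at $(0,\beta,\Delta_n)$ is $R_{\Delta_n}x$. This proves (i).

Under (d), the same observation gives

$$\|x_{n+p+1}-x_{n+1}\|\le(1-(1-\tau)\alpha_n)\|x_{n+p}-x_n\|+\varepsilon_n,\qquad\sum\varepsilon_n<\infty.$$

Now (iii) follows from Lemma 2.2, as in [2]. □

**Lemma 3.3.** *Assume* (c). *Let $f\equiv u\in C$, so that $z=P_\Omega u$. Suppose that $\{c_n\}$ is bounded, that $\{z+t(c_n-z)\}$ is an orbit for every $t\in(0,1]$, and that*

$$\kappa:=\limsup_{m\to\infty}\frac{\sum_{n<m}\alpha_n\langle u-z,c_{n+1}-z\rangle}{\sum_{n<m}\alpha_n}>0.$$

*Then, for every $x_0$, the sequence $\{x_n\}$ has a weak cluster point outside $\Omega$.*

*Proof.* Translate so that $z=0$. If the conclusion is false, then $x_n\to0$ by Lemma 3.2. Let $r=\sup_n\|c_n\|$, and fix $t\in(0,1]$.

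By (2.1), both $S_{\delta_n}(tc_n)$ and $S_{\delta_n}(tc_{n+1})$ lie within $2tr|\delta_n-\Delta_n|$ of $tc_{n+1}$. Substituting in (3.1) and using (c), we find a constant $M$, independent of $n$ and $t$, with

$$\|G_n(tc_n)-\alpha_nu-tc_{n+1}\|\le Mt\alpha_n.$$

Put $\eta_n=\|x_n-tc_n\|$, so that $\eta_n\le tr+o(1)$. Since $G_n$ is nonexpansive,

$$\begin{aligned}\eta_{n+1}^2&\le(\eta_n+Mt\alpha_n)^2+2\alpha_n\langle u,x_{n+1}-tc_{n+1}\rangle\\&\le\eta_n^2+2\alpha_n\big(Mrt^2-t\langle u,c_{n+1}\rangle+o(1)\big).\end{aligned}$$

Sum over $n<m$, divide by $\sum_{n<m}\alpha_n$, and let $m\to\infty$. We obtain $\kappa\le Mrt$, which is false for small $t$. □

**Theorem 3.1.** *Fix a family and a $p$-periodic schedule $\Delta$.*

(i) *If there is no bad cycle, $|\delta_n-\Delta_n|\to0$ and* (d) *holds, then $x_n\to z$ for every $f$ and $x_0$.*

(ii) *If a bad cycle has barycenter $u$ and* (c) *holds, then for $f\equiv u$ and every $x_0$, the sequence $\{x_n\}$ has a weak cluster point outside $\Omega$.*

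*Proof.* (i) Put $\mathbf x_k=(x_{kp},\dots,x_{kp+p-1})$. Lemma 3.2 gives $\mathbf x_k-\mathbf R\mathbf x_k\to0$. By Lemmas 2.1 and 3.1, every weak cluster point of $\{\mathbf x_k\}$ is a cycle. Since $x_{kp+p}-x_{kp}\to0$, all weak cluster points of $\bar x_k=\frac1p\sum_{s=1}^px_{kp+s}$ lie in $\Omega$. Hence

$$\limsup_k\langle f(z)-z,\bar x_k-z\rangle\le0.$$

Add (3.2) over one period, and replace $\alpha_n$ by $\alpha_{kp}$ in the inner product terms. By (a), the resulting errors $\varepsilon_k$ are summable and $\sum_k\alpha_{kp}=\infty$. We get

$$\xi_{(k+1)p}\le(1-(1-\tau)\alpha_{kp})\xi_{kp}+2p\alpha_{kp}\langle f(z)-z,\bar x_k-z\rangle+\varepsilon_k.$$

Lemma 2.2 gives $\xi_{kp}\to0$, and then (3.2) gives $\xi_n\to0$.

(ii) By Lemmas 2.1 and 3.1, the cycles form a convex set containing the constant cycle $z$. The periodic sequence $\langle u-z,c_{n+1}-u\rangle$ has mean zero. Summation by parts and (a) show that its partial sums with weights $\alpha_n$ are bounded. Thus Lemma 3.3 applies with $\kappa=\|u-z\|^2>0$. □

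For $d\ge1$, let $\Delta^{(d)}$ be the schedule for three mappings whose period consists of the $2d+1$ rows

$$\underbrace{(1,0,\tfrac12),\ (0,1,\tfrac12)}_{\text{repeated }d-1\text{ times}},\quad(1,\tfrac12,0),\quad(0,\tfrac12,1),\quad(0,\tfrac12,\tfrac12).$$

**Theorem 3.2.** *Let the parameters satisfy* (a)–(d) *for $\Delta^{(d)}$. Then they are valid on $C$ if and only if $\dim C<d$.*

*Proof.* For a cycle, put $a_j=c_{2j-1}$ and $b_j=c_{2j}$ for $1\le j\le d$, and read the subscripts $j$ modulo $d$. The last row forces $c_0=b_d$. By Definition 2.1, the remaining conditions for a cycle are exactly

$$\begin{aligned}&T_1b_{j-1}=T_1a_j=a_j,\qquad T_2b_j=T_3b_j=b_j&&(1\le j\le d),\\&T_2a_j=b_j,\qquad T_3a_j=a_j&&(1\le j<d),\\&T_2a_d=a_d,\qquad T_3a_d=b_d.\end{aligned} \tag{3.3}$$

First, we show that a bad cycle forces $\dim C\ge d$. This is clear for $d=1$, so let $d\ge2$.

The nonexpansive mapping $T_1T_3T_2$ sends each $a_j$ to $a_{j+1}$. The nonexpansive mapping $T_1T_3$ sends $a_d$ to $a_1$ and fixes $a_1,\dots,a_{d-1}$. These are the two transitions of Černý's automaton [7]. The first is a cyclic permutation, so $\rho(k)=\|a_{j+k}-a_j\|$ does not depend on $j$. The second gives

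$$\rho(k-1)=\|a_k-a_1\|\le\|a_k-a_d\|=\rho(k)\qquad(2\le k\le d-1).$$

Since $\rho(d-1)=\rho(1)$, all mutual distances of $a_1,\dots,a_d$ have one value $\rho$. If $\rho=0$, then (3.3) gives $a_1=a_d\in\Omega$, and the cycle is not bad. So $\rho>0$.

We also have $\|b_d-a_j\|\ge\rho$ for every $j$. Indeed, for $j\ne1$, the mapping $T_1$ sends the pair $(b_d,a_j)$ to $(a_1,a_j)$, while $T_1T_2$ sends $(b_d,a_1)$ to $(a_1,a_2)$.

Translate so that $0\in\Omega$. By Lemma 3.1, all points of the cycle have the same norm, which is positive. With $\theta=\langle a_1,a_2\rangle$, it follows that $\langle a_j,a_k\rangle=\theta$ for $j\ne k$ and $\langle b_d,a_j\rangle\le\theta$ for all $j$. If $\sum_ja_j=0$, then $\theta=-\|a_1\|^2/(d-1)$, and we reach the contradiction

$$0=\Big\langle b_d,\sum_ja_j\Big\rangle\le d\theta<0.$$

By Lemma 2.3, the $a_j$ are linearly independent, so $\dim C\ge d$. Theorem 3.1(i) now gives validity when $\dim C<d$.

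Next, let $\dim C\ge d$. Then $C$ contains a $d$-dimensional ball, which we identify with the unit ball of $\mathbb R^d$. For $v=(v_1,\dots,v_d)$ in this ball, with $v_0=v_d$ and $s^\pm=\max\{\pm s,0\}$, define

$$\begin{aligned}(T_1v)_j&=-\max\{v_{j-1}^+,v_j^-\},\\T_2v&=(|v_1|,\dots,|v_{d-1}|,v_d),\\T_3v&=(v_1,\dots,v_{d-1},|v_d|).\end{aligned}$$

The mappings $T_2$ and $T_3$ are nonexpansive. So is $T_1$, because

$$\|T_1v-T_1w\|^2\le\sum_j\big(|v_j^+-w_j^+|^2+|v_j^--w_j^-|^2\big)\le\|v-w\|^2.$$

All three fix $0$ and hence preserve the ball. A common fixed point of $T_2$ and $T_3$ has nonnegative coordinates, whereas the values of $T_1$ have nonpositive coordinates. Thus $\Omega=\{0\}$.

The points $a_j=-e_j$ and $b_j=e_j$ satisfy (3.3). The barycenter of this cycle is $e_d/(2d+1)\notin\Omega$, so Theorem 3.1(ii) completes the proof. □

**Remark 3.1.** The same hierarchy holds for the ordinary viscosity iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_{\delta_n}x_n$. Take $R_\delta=S_\delta$ and delete the second arrow in the definition of an orbit. The proofs of Lemmas 3.1–3.3 and Theorem 3.1 carry over. Now insert after each row of $\Delta^{(d)}$ a copy in which any entry 1 is replaced by $\frac12$. By (2.2), the cycles of the new schedule are those described by (3.3), with every term repeated. Their barycenters are unchanged.

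To separate all finite dimensions at once from infinite dimension, define three strings of rows:

$$\mathsf U:\ (0,0,1),\ (0,\tfrac12,0),\ (1,0,0);\qquad\mathsf D:\ (0,1,\tfrac12),\ (1,0,0);\qquad\mathsf E:\ (\tfrac12,\tfrac12,0).$$

For $k\ge1$, let $2^{m_k-1}$ be the largest power of 2 dividing $k$. Let $\Delta^{(\infty)}$ be the concatenation of the blocks $\mathsf U^{m_k}\mathsf D^{m_k}\mathsf E$, $k=1,2,\dots$, where powers denote repetition. As in $\Delta^{(d)}$, each coordinate is at least $\frac12$ in one of any three consecutive rows.

**Theorem 3.3.** *Let the parameters satisfy* (a)–(c) *for $\Delta^{(\infty)}$. Suppose also that $\{\alpha_n\}$ is nonincreasing and $\alpha_n\log n\to0$. Then they are valid on $C$ if and only if $C$ is boundedly compact.*

*Proof.* Let $n_k$ be the number of rows in the first $k$ blocks. Block $k$ has length $5m_k+1\le5\log_2k+6$, and $\sum_{j\le k}m_j=\sum_{i\ge0}\lfloor k/2^i\rfloor\le2k$. Therefore

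$$k\le n_k\le11k,\qquad\sum_{n_{k-1}\le n<n_k}\alpha_n\le(5\log_2k+6)\alpha_{k-1}\to0. \tag{3.4}$$

First, suppose that $C$ is boundedly compact, and fix a problem. The closure $K$ of $\{x_n\}$ is compact. Let $\varepsilon_m$ be the largest number such that $K$ contains $m+1$ points with mutual distances at least $\varepsilon_m$. Then $\varepsilon_m\to0$. By Lemma 3.2(ii), it suffices to show that $L:=\limsup h_n$ is zero.

Fix $m\ge1$, and put $t_l=n_{l2^{m-1}}$. The $2m+1$ rows immediately before time $t_l$ form $\mathsf D^m\mathsf E$. By (3.4) and Lemma 3.2(i), $h_n\le h_{t_l}+o(1)$ uniformly for $t_l\le n<t_{l+1}$. Hence $\limsup_lh_{t_l}=L$.

Pass to a subsequence along which $h_{t_l}\to L$ and $x_{t_l-2m-1}$ converges. By Lemma 3.2(i), the next $2m+1$ iterates converge as well. Denote these limits, in order, by

$$v_m,\ v'_{m-1},\ v_{m-1},\ \dots,\ v'_0,\ v_0,\ v.$$

They lie in $K$, and each is the image of its predecessor under the corresponding $R_\delta$. For $w=P_\Omega v_m$,

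$$\|v_m-w\|\le L=\operatorname{dist}(v,\Omega)\le\|v-w\|.$$

The distance from $w$ is nonincreasing along the list, so it is constant. Lemma 3.1 gives

$$T_2v_{j+1}=v'_j=T_3v'_j,\quad T_1v'_j=v_j\quad(0\le j<m),\qquad v=v_0=T_1v_0=T_2v_0.$$

For $0\le j<k\le m$, the nonexpansive mapping $T_2(T_1T_2)^{k-1}$ sends $(v_j,v_k)$ to $(v_0,v'_0)$. Thus $\|v_j-v_k\|\ge\|v_0-v'_0\|$ for all these pairs, and so $\|v_0-v'_0\|\le\varepsilon_m$. Since $T_3$ fixes $v'_0$, we get $\|v_0-T_3v_0\|\le2\varepsilon_m$.

For every $m$ we have found a point of $K\cap F(T_1)\cap F(T_2)$, at distance $L$ from $\Omega$, that $T_3$ moves by at most $2\varepsilon_m$. A cluster point of these points belongs to $\Omega$. Hence $L=0$.

Next, suppose that $C$ is not boundedly compact. By Lemma 2.5, we may work on $\Sigma(Q)$, where $Q$ consists of distinct symbols $a_j,b_j$ for $j\ge0$. Define

$$\begin{aligned}&\varphi_1(a_j)=\varphi_1(b_j)=a_j,\\&\varphi_2(a_{j+1})=\varphi_2(b_j)=b_j,\qquad\varphi_2(a_0)=a_0,\\&\varphi_3(a_j)=b_{j+1},\qquad\varphi_3(b_j)=b_j,\end{aligned}$$

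and let $T_i=\hat\varphi_i$. The ranges of $\varphi_1$ and $\varphi_3$ are disjoint, so $\Omega=\{0\}$ by Lemma 2.4.

We construct an orbit $\{c_n\}$ of unit vectors $e_q$, starting with $q=a_0$. During $\mathsf U$, the index passes from $a_j$ through $b_{j+1},b_{j+1}$ to $a_{j+1}$. During $\mathsf D$, it passes from $a_{j+1}$ through $b_j$ to $a_j$. During $\mathsf E$, it stays at $a_0$. Each step satisfies both arrows in Definition 2.2, and $\{tc_n\}$ is also an orbit for $0<t\le1$.

Take $u=e_{a_0}$. Then $\langle u,c_n\rangle\ge0$ for all $n$, and $c_{n_k}=u$ for all $k$. By (3.4) and monotonicity,

$$\sum_{n<11m}\alpha_n\langle u,c_{n+1}\rangle\ge\sum_{k=1}^m\alpha_{11k}\ge\frac1{11}\sum_{11\le n<11m}\alpha_n.$$

Lemma 3.3 applies with $\kappa\ge1/11$, so the parameters are not valid on $C$. □

Finally, we bound the critical dimension. The proof of (i) below uses the gluing argument that bounds the Gram dimension of a graph in terms of its treewidth; see [12].

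**Theorem 3.4.** *Suppose that a $p$-periodic schedule for $N$ mappings fails in some Hilbert space. Then:*

(i) *it fails in $\mathbb R^{3p+1}$, whatever $N$ is;*

(ii) *it fails in $\mathbb R$ if $p=1$ or $N=1$;*

(iii) *it fails in $\mathbb R^2$ if $N=2$.*

*Proof.* (i) Take a bad cycle with barycenter $u$, and translate so that $0\in\Omega$. The arrows in one period give $2p$ chains $(v_0,\dots,v_N)$. Let $E_0$ be the span of $c_0,\dots,c_{p-1}$. For $1\le i\le N$, let $E_i$ be spanned by $E_0$, the point $T_iu$, and the $2p$ points $v_i$ of these chains. Then $\dim E_i\le3p+1$.

Choose linear isometries $L_i:E_i\to\mathbb R^{3p+1}$ successively, so that $L_i=L_{i-1}$ on $E_i\cap E_{i-1}$. They all agree on $E_0$. The mappings

$$T'_i=L_iP_{E_i}T_iP_CL_{i-1}^*$$

are nonexpansive on $\mathbb R^{3p+1}$ and fix $0$.

In each chain, $v_i=T_iv_{i-1}$ implies $L_iv_i=T'_iL_{i-1}v_{i-1}$, and $v_i=v_{i-1}$ implies $L_iv_i=L_{i-1}v_{i-1}$. Hence $\{L_0c_n\}$ is a cycle for the new family. If $T_iu\ne u$, then $T'_iL_0u=L_iT_iu\ne L_iu=L_0u$. So this cycle is bad.

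(ii) If some coordinate $i$ vanishes in every row, take $T_i=0$ and $T_j=I$ for $j\ne i$ on $\mathbb R$. The constant cycle 1 is then bad. From now on assume that no coordinate vanishes identically.

By (2.2), a row whose entries are all positive, with at most one equal to 1, would force every cycle to meet $\Omega$. So there is no such row. This excludes $N=1$. If $p=1$, the single row must have two entries equal to 1. Take $-I$ for the corresponding two mappings and $I$ for the others. Again the constant cycle 1 is bad.

(iii) We keep the reductions made in (ii). Some entry equals 1, since otherwise every cycle would be constant and would lie in $\Omega$. A row containing a 1 must be $(1,0)$, $(0,1)$ or $(1,1)$.

Extend the schedule periodically to $\mathbb Z$. For each $n$, let $r<n$ be the last index for which $\Delta_r$ contains a 1. Put $k(n)=1$ if $\Delta_r=(1,0)$, and $k(n)=2$ otherwise.

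Suppose that $0<\Delta_n^j<1$ for some $n$ and $j\ne k(n)$. In every cycle, $c_n=c_{r+1}$ is then fixed by $T_j$. In the three cases for $\Delta_r$, it is also fixed by $T_1$, $T_2$ or $T_2T_1$, and $j$ equals $2$, $1$ or $1$, respectively. In each case $c_n\in\Omega$, which contradicts the existence of a bad cycle.

So there are no such $n$ and $j$. It follows that $c_n=e_{k(n)}$ is a cycle for the nonexpansive mappings $T_ix=\|x\|e_i$ on $\mathbb R^2$. Its barycenter is nonzero, while $\Omega=\{0\}$. □

## 4. Examples

The following examples concern the theorem of [3], the sharpness of Theorem 3.4, and projection methods.

**Example 4.1.** Take (1.3) and $\delta_n^i=(n+i)/(n+i+1)$, as in [3, Example 4.1]. Let $C=\mathbb R$, $T_1=T_2=-I$ and $f\equiv1$. All hypotheses of [3, Theorem 3.1] hold, and $\Omega=\{0\}$. The mapping $S_{\delta_n}$ is multiplication by

$$\frac{n(n+1)}{(n+2)(n+3)}=1-8\alpha_n+O(\alpha_n^2).$$

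Hence (3.1) becomes

$$x_{n+1}=\alpha_n+\big(1-15\alpha_n+O(\alpha_n^2)\big)x_n.$$

Lemma 2.2, applied to $|x_n-\frac1{15}|$ for large $n$, gives $x_n\to\frac1{15}\notin\Omega$ for every $x_0$.

**Remark 4.1.** The proof in [3] applies the demiclosedness principle to a product that varies with $n$. Each $S_{\delta_n}$ has fixed point set $\Omega$, but the limiting product need not.

**Example 4.2.** Let $N=p=d\ge2$, and read all indices modulo $d$. Put $\Delta_n^n=1$, $\Delta_n^{n+1}=0$, and $\Delta_n^i=\frac12$ for the other $i$. The cycles are described by

$$T_nc_n=c_{n+1},\qquad T_ic_n=c_n\quad(i\ne n).$$

For $s\ne t$, nonexpansiveness of $T_s$ gives $\|c_{s+1}-c_t\|\le\|c_s-c_t\|$. Therefore

$$\|c_{t+1}-c_t\|\ge\|c_{t+2}-c_t\|\ge\dots\ge\|c_{t-1}-c_t\|.$$

Letting $t$ run through a period shows that all mutual distances are equal. If they vanish, the cycle lies in $\Omega$. Otherwise translate so that $0\in\Omega$. By Lemma 2.3, either the barycenter is $0$ or the $d$ points are linearly independent. So the schedule does not fail in dimension less than $d$.

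On $\Sigma(\mathbb Z_d)\subset\mathbb R^d$, take $T_i=\hat\varphi_i$, where $\varphi_i$ sends $i$ to $i+1$ and fixes the other indices. Then $\Omega=\{0\}$, and $c_n=e_n$ is a bad cycle. The critical dimension is exactly $d$.

**Remark 4.2.** The largest critical dimension of a $p$-periodic schedule thus lies between $p$ and $3p+1$. We have not determined its exact value. The case $d=2$ shows that $\mathbb R^2$ cannot be replaced by $\mathbb R$ in Theorem 3.4(iii).

**Example 4.3.** In $\mathbb R^{2d}$, with $v_{2d+1}=v_1$, consider the cones

$$\begin{aligned}K_1&=\{v:v_{2j}\le v_{2j+1}\text{ for }1\le j\le d\},\\K_2&=\{v:v_{2j-1}\le v_{2j}\text{ for }1\le j<d\},\\K_3&=\{v:v_{2d-1}\le v_{2d}\}.\end{aligned}$$

The nonexpansive reflection $T_i=2P_{K_i}-I$ exchanges the two coordinates in each violated inequality defining $K_i$. The set $\Omega$ consists of the constant vectors. The points $a_j=e_{2j-1}$ and $b_j=e_{2j}$ satisfy (3.3). Their cycle is bad, since it visits $e_{2d}$ twice and every other basis vector once.

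Thus, under (a)–(d) for $\Delta^{(d)}$, Algorithm 3.1 can fail even as a relaxed projection method for $2d$ linear inequalities.

**Remark 4.3.** No affine family detects the failure of $\Delta^{(d)}$, in any Hilbert space. For such a family, $S_{\Delta_n}$ sends the midpoint of consecutive cycle points $c_n,c_{n+1}$ to $c_{n+1}$. If these points differed, this would increase the distance from a point of $\Omega$. So every cycle is constant and, by (3.3), lies in $\Omega$.

## References

[1] P. Barros, R. Behling, V. Guigues, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451, 2026.

[2] H.H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl., **202**(1996), 150-159.

[3] A. Bnouhachem, Q.H. Ansari, J.-C. Yao, *Strong convergence algorithm for hierarchical fixed point problems of a finite family of nonexpansive mappings*, Fixed Point Theory, **17**(2016), 47-62.

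[4] R.E. Bruck, S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math., **3**(1977), 459-470.

[5] N. Buong, L.T. Duong, *An explicit iterative algorithm for a class of variational inequalities in Hilbert spaces*, J. Optim. Theory Appl., **151**(2011), 513-524.

[6] A. Cegielski, R. Zalas, *Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators*, Numer. Funct. Anal. Optim., **34**(2013), 255-283.

[7] J. Černý, *Poznámka k homogénnym experimentom s konečnými automatmi*, Mat.-Fyz. Časopis Sloven. Akad. Vied, **14**(1964), 208-216.

[8] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81-86.

[9] K. Goebel, W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

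[11] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35-61.

[12] M. Laurent, A. Varvitsiotis, *A new graph parameter related to bounded rank positive semidefinite matrix completions*, Math. Program., **145**(2014), 291-325.

[13] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

[14] C. Zhang, C. Yang, *A new explicit iterative algorithm for solving a class of variational inequalities over the common fixed points set of a finite family of nonexpansive mappings*, Fixed Point Theory Appl., **2014**(2014), Article ID 60.

[15] H. Zhou, P. Wang, *A simpler explicit iterative algorithm for a class of variational inequalities in Hilbert spaces*, J. Optim. Theory Appl., **161**(2014), 716-727.

[16] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454, 2026.
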